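\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{goal}[theorem]{Goal}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Mimic}{\textsc{Mimic}}
\newcommand{\Baseline}{\textsc{Baseline}}
\newcommand{\EAM}{\textsc{EstimateAndMatch}}

\title{Online bipartite matching with the better of advice and baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online bipartite matching with random arrival order and untrusted advice. Choo, Gouleakis, Ling and Bhattacharyya, and later Burathep, Erlebach and Moses, showed how to be nearly optimal under accurate advice while nearly retaining the competitive ratio $\beta$ of any advice-free algorithm. Both need the predicted matching to cover a constant fraction of the vertices, and both judge advice by its $L_1$ error. We remove the first restriction and replace the $L_1$ error by the actual value of the advice. If the optimum has size $n^*$ and following the advice blindly yields $\val$ matches, our algorithm makes at least $\max\{\beta n^*,\val\}-\eps n^*$ matches in expectation, once $n^*$ exceeds a constant depending on $\eps$. The main tool is that the maximum matching size of any bipartite graph can be estimated to arbitrary relative accuracy, up to an additive constant, from an arbitrarily small constant fraction of its online vertices. This estimator is not efficient, but a polynomial-time variant of our algorithm already improves on both earlier guarantees. We also treat weighted graphs and advice of arbitrary form.
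\end{abstract}

\section{Introduction}

In online bipartite matching \cite{KVV}, a graph $G=(U\cup V,E)$ has $n$ offline vertices $U$ and $n$ online vertices $V$. The online vertices arrive one by one and reveal their edges. Each must be matched to a free neighbor at once, or never. We assume that the arrival order is uniformly random. Writing $n^*$ for the maximum matching size, the \emph{ratio} of an algorithm on $G$ is
\[
\frac{\E[\text{number of matches}]}{n^*},
\]
and its competitive ratio is the worst ratio over all graphs with $n^*\ge1$.

In applications such as advertising, one often has a forecast of the arrivals. An algorithm using such advice is \emph{$a$-consistent} if its ratio is at least $a$ when the advice is correct, and \emph{$b$-robust} if its ratio is always at least $b$. Fix an advice-free algorithm \Baseline{} with competitive ratio $\beta<1$. Choo et al.\ \cite{CGLB} test a predicted histogram of the arrivals on a short prefix, and then either follow it or run \Baseline. This gives consistency close to $1$ and robustness close to $\beta$. Burathep et al.\ \cite{BEM} observed that the analysis assumes $n^*=n$, and extended it to predicted matchings of size $\Omega(n)$.

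Two gaps remain. Correct advice is discarded when the matching is small compared with $n$, for instance when impressions far outnumber the ads that can be placed. Also, a forecast can have large error and still lead to an almost optimal matching. It is then discarded too. We therefore ask for the following.

\begin{goal}\label{goal}
Let $\val$ be the number of matches obtained by following the advice blindly. Is there an algorithm with ratio arbitrarily close to $\max\{\beta,\val/n^*\}$ on every instance with a large optimum, however $n^*$ compares with $n$?
\end{goal}

\paragraph{1. Achieving Goal~\ref{goal}.}
Our algorithm \EAM{} has ratio at least $\beta-\eps$ on every instance. Its ratio is at least $\max\{\beta,\val/n^*\}-\eps$ whenever $n^*$ exceeds a constant independent of $n$ (Theorem~\ref{thm:main}). Under correct advice it then finds a maximum matching with probability $1-\eps$. Insisting on probability $1$ would limit robustness to $3/4$ (Theorem~\ref{thm:hard}).

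\paragraph{2. Estimating the optimum from a short prefix.}
The natural test compares $\val$ with $\beta n^*$. The obstacle is that $n^*$ depends on how the unseen vertices compete with each other, and the advice may say nothing about them. We show that $n^*$ can nevertheless be estimated accurately from any constant fraction of the arrivals, with no advice and no assumption on the graph (Theorem~\ref{thm:est}).

\paragraph{3. Polynomial time, arbitrary advice, and weights.}
Our estimator takes exponential time, and its constant is very large. Theorem~\ref{thm:poly} gives a polynomial-time algorithm with an explicit constant, whose guarantee lies between Theorem~\ref{thm:main} and those of \cite{CGLB,BEM}. Theorem~\ref{thm:any} obtains consistency $1-\eps$ and robustness $\beta-\eps$ when the advice is an arbitrary online algorithm. Theorem~\ref{thm:weights} covers vertex and edge weights, a direction proposed in \cite{CGLB}, when each edge is light compared with the optimum.

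\section{Preliminaries and related work}

The \emph{type} of an online vertex $v$ is its neighborhood $N(v)\subseteq U$, and $N(F)=\bigcup_{v\in F}N(v)$. For a bipartite graph $H$ with sides $U$ and $V$, let $\mu(H)$ be its maximum matching size. For $A\subseteq V$, let $H[A]$ be the subgraph induced by $U\cup A$. K\H{o}nig's theorem says that
\begin{equation}\label{eq:konig}
\mu(H[A])=\min_{S\subseteq U}\kappa_A(S),\qquad\text{where}\quad \kappa_A(S)=|S|+|\{v\in A: N(v)\not\subseteq S\}|.
\end{equation}
A \emph{$p$-sample} of $H$ contains each online vertex independently with probability $p$. An estimator sees only $U$ and the types of the sampled vertices. If $k\sim\mathrm{Bin}(n,p)$, the first $k$ arrivals form a $p$-sample, and given these arrivals the rest come in uniformly random order.

\subsection{Advice-free algorithms}

Under random order, \textsc{Ranking} \cite{KVV} is $0.696$-competitive \cite{MY}. Peng and Tang \cite{PT} recently obtained $0.698$, even with weights on the offline vertices. No algorithm exceeds $0.823$ \cite{MOS}. With edge weights the optimal ratio is $1/e$ \cite{KRTV}. We use \Baseline{} as a black box. To run it on a subgraph, we pad with isolated vertices, inserting the online ones at random positions.

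\subsection{Matching with advice}

The advice in \cite{CGLB,BEM} is a histogram $\hat c$ of $n$ types that predicts the true histogram $c^*$. Let $\hat n$ be the maximum matching size of the predicted graph, and let $d=\frac12\|c^*-\hat c\|_1$. Table~\ref{tab} compares the guarantees. We will see that $\val\ge\hat n-d$ and $n^*\le\min\{n,\hat n+d\}$, so each of the last two rows is at least as large as the rows above it.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
& Condition & Ratio & Polynomial time\\
\midrule
Choo et al.\ \cite{CGLB} & $n^*=n$ & $\max\{\beta,(\hat n-d)/n\}$ & yes\\
Burathep et al.\ \cite{BEM} & $\hat n\ge\alpha n$, $\alpha$ constant & $\max\{\beta,(\alpha n-d)/(\alpha n+d)\}$ & yes\\
Theorem~\ref{thm:poly} & $n^*\ge$ constant & $\max\{\beta,(\hat n-d)/\min\{n,\hat n+d\}\}$ & yes\\
Theorem~\ref{thm:main} & $n^*\ge$ constant & $\max\{\beta,\val/n^*\}$ & no\\
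\bottomrule
\end{tabular}
\caption{Guarantees for histogram advice, omitting arbitrarily small additive losses.}
\label{tab}
\end{table}

Under adversarial order, $1$-consistency limits robustness to $1/2$ \cite{CGLB}. Tradeoffs for adversarial and staged arrivals are studied in \cite{JM,CJS,DEGPS}. For random order with predicted edge weights, Beyhaghi, He and Musco \cite{BHM} obtain consistency $1$ and robustness $1/(2(e+1))$. Our weighted result is incomparable with theirs: it retains robustness close to $1/e$, but needs the optimum to be large compared with each edge.

\subsection{Estimation from a sample}

Matching size can be estimated within a constant factor in small space from random edges \cite{KMNT,FHM}, and more accurately with adaptive local queries \cite{NO,CR}. Our estimator has unlimited space, but it makes no queries and never sees most online vertices. Its task contains the distinct elements problem \cite{VV,WY}, which is the case where all online degrees are one. See \cite{KW18} for estimating the number of connected components under vertex sampling.

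We use three tools. The first changes the way a sample is drawn.

\begin{lemma}\label{lem:split}
Suppose a set is partitioned into groups of size at most $k$, and each group is revealed independently with probability $p$. Then one can simulate a sample containing each element independently with probability $p/k$. In particular, one $p$-sample yields $k$ independent $(p/k)$-samples.
\end{lemma}
\begin{proof}
Let $q=p/k$. From a revealed group of size $g$, output the nonempty subset $B$ with probability $q^{|B|}(1-q)^{g-|B|}/p$, and otherwise output nothing. These probabilities sum to $(1-(1-q)^g)/p\le1$. For the last claim, use the groups $\{v\}\times[k]$.
\end{proof}

The second tool extrapolates from samples to the whole set. Write $V_t$ for a $t$-sample of a finite set $V$. Call $f:2^V\to[0,1]$ \emph{$s$-simple} if $f(A)$ is computed by a decision tree with queries ``is $v\in A$?'' that receives at most $s$ positive answers on each path. The number of negative answers is unrestricted.

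\begin{lemma}\label{lem:extra}
Let $q,\eta\in(0,1/2]$, $s\ge1$ and $k=\lceil\frac4q(s\ln\frac8q+\ln\frac1\eta)\rceil$. There are explicit $t_1,\dots,t_k\in(0,q]$ and reals $\gamma_1,\dots,\gamma_k$ with $|\gamma_i|\le44^k$ such that, for every $V$ and every $s$-simple $f$,
\[
\Big|f(V)-\sum_{i=1}^k\gamma_i\,\E f(V_{t_i})\Big|\le\eta .
\]
\end{lemma}

All the $V_{t_i}$ can be generated from one $q$-sample: give each sampled vertex an independent uniform label in $[0,q]$, and keep those with label at most $t_i$. The proof of the lemma follows the complex-analytic approach to population recovery \cite{MS,JPW}.

The third tool is the known locality of matching size in bounded-degree graphs, due to Nguyen and Onak \cite{NO}. Appendix~\ref{app:tools} proves both Lemma~\ref{lem:extra} and the following form of it.

\begin{lemma}\label{lem:local}
For all $D$ and $\eta>0$ there are a radius $r$ and a function $\psi$ from rooted graphs to $[0,1]$ with the following property. If $H$ has maximum degree at most $D$ and at most $m$ online vertices, then $|\mu(H)-\sum_{v\in V}\psi(B_r(v))|\le\eta m$, where $B_r(v)$ is the ball of radius $r$ around $v$.
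\end{lemma}

\section{A limit on exact consistency}

Like the algorithms of \cite{CGLB,BEM}, ours rejects correct advice with small probability. Removing this probability has a price.

\begin{theorem}\label{thm:hard}
An algorithm that always finds a maximum matching when its histogram advice is correct has robustness at most $3/4+o(1)$ under random order.
\end{theorem}
\begin{proof}
Let $4$ divide $n$, and split $U$ into halves $U_1,U_2$. The advice predicts $n/4$ vertices of type $U$, $n/4$ of type $U_1$, and $n/2$ of type $U_2$. The predicted graph has a perfect matching, and every perfect matching sends the first two types into $U_1$.

The true graph has $n/2$ vertices of type $U$ and $n/2$ of type $U_1$, so $n^*=n$. By Chebyshev's inequality, with probability $1-o(1)$ the first $n/2-\lceil n^{2/3}\rceil$ arrivals contain at most $n/4$ vertices of each type. Such a prefix has positive probability under the predicted graph, so the algorithm must match it into $U_1$. Only the later arrivals of type $U$ can then be matched into $U_2$, and their expected number is $n/4+o(n)$. The expected matching size is thus at most $3n/4+o(n)$.
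\end{proof}

A black-box method with exact consistency and robustness $\beta-o(1)$ would therefore imply that no advice-free algorithm beats $3/4$. We know of no proof of such a bound.

\section{Competing with the better of advice and baseline}

\paragraph{Plans as advice.}
A \emph{plan} consists of disjoint \emph{pools} $P_1,P_2,\ldots\subseteq U$, the empty pool $P_0$, and a map $\pi$ from types to pool indices such that $P_{\pi(t)}\subseteq t$ for every type $t$. The procedure \Mimic{} matches an arrival of type $t$ to any free vertex of $P_{\pi(t)}$, if there is one. We write $\val$ for the number of matches it makes on $G$.

A histogram defines a plan as follows. Fix a maximum matching of the predicted graph. Give each predicted type the pool of offline vertices matched to that type, and send all other types to $P_0$. This recovers the \Mimic{} procedure of \cite{CGLB}. Plans also cover fixed rules that suggest one neighbor for each type, or that merge similar types.

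\paragraph{Intuition behind \EAM.}
Algorithm~\ref{alg} keeps the test-then-switch design of \cite{CGLB} and changes the test. Both $\val$ and $n^*$ are maximum matching sizes of graphs that the prefix samples, so we estimate both and compare them. We trust the estimates only if the prefix itself contains a large matching.

\begin{algorithm}[h]
\caption{\EAM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A plan, a \Baseline{} with competitive ratio $\beta<1$, and $\eps\in(0,1)$
\STATE Let $\xi=(1-\beta)\eps/6$, and let $C$ be the constant of Theorem~\ref{thm:est} for accuracy $\xi$ and sampling rate $\xi$
\STATE Draw $k\sim\mathrm{Bin}(n,\xi)$ and run \Mimic{} on the set $R$ of the first $k$ arrivals
\STATE From $R$, compute estimates $\tilde n$ of $n^*$ and $\tilde a$ of $\val$
\IF{$\mu(G[R])\ge C/\xi$ and $\tilde a\ge\beta\tilde n$}
\STATE Continue with \Mimic
\ELSE
\STATE Switch to \Baseline{} on the remaining arrivals and the free offline vertices
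\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $n_0=n_0(\eps,\beta)$ such that \EAM{} satisfies the following, for every graph and every plan.
\begin{enumerate}
\item[(i)] Its ratio is at least $\beta-\eps$.
\item[(ii)] If $n^*\ge n_0$, its ratio is at least $\max\{\beta,\val/n^*\}-\eps$.
\item[(iii)] If $n^*\ge n_0$ and $\val=n^*$, it finds a maximum matching with probability at least $1-\eps$.
\end{enumerate}
\end{theorem}

Given any $\omega(n)\to\infty$, we may let $\eps\to0$ so slowly that $n_0\le\omega(n)$. The robustness is then $\beta-o(1)$ on all graphs, and the ratio is $\max\{\beta,\val/n^*\}-o(1)$ whenever $n^*\ge\omega(n)$.

The improvement is not confined to small matchings. Take any correctly predicted graph with $n/2$ vertices per side and a perfect matching. Add $n/2$ vertices to each side. Suppose the new online vertices are predicted to be isolated, but are all adjacent to one new offline vertex. Then $\hat n=d=n/2$, so \cite{CGLB,BEM} guarantee no more than $\beta$. In contrast, $\val/n^*=n/(n+2)$.

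Section~\ref{sec:val} expresses $\val$ as a matching size, Section~\ref{sec:est} builds the estimator, and Section~\ref{sec:finish} proves Theorem~\ref{thm:main}.

\subsection{The value of the advice}\label{sec:val}

Let $G_\pi$ be the subgraph of $G$ that joins each online vertex $v$ to the pool $P_{\pi(N(v))}$. A $p$-sample of $G$ determines a $p$-sample of $G_\pi$.

\begin{lemma}\label{lem:val}
For every arrival order, $\val=\mu(G_\pi)$. For histogram advice, $\val\ge\hat n-d$.
\end{lemma}
\begin{proof}
If $c_j$ online vertices are sent to $P_j$, then both $\val$ and $\mu(G_\pi)$ equal $\sum_j\min\{c_j,|P_j|\}$. For a histogram, the pools have total size $\hat n$, and the pool of type $t$ has size at most $\hat c(t)$. At most $(\hat c(t)-c^*(t))_+$ of its vertices stay free, and these numbers sum to $d$.
\end{proof}

\subsection{Estimating the maximum matching size}\label{sec:est}

\begin{theorem}\label{thm:est}
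For all $\eps,p\in(0,1]$ there are a constant $C\ge1$ and a randomized estimator that, given a $p$-sample of any bipartite graph $H$, returns $\tilde\mu\ge0$ with
\[
\E|\tilde\mu-\mu(H)|\le\eps\,\mu(H)+C .
\]
\end{theorem}

We first treat graphs with bounded online degrees, then remove the degree bound, and finally turn additive error into relative error.

\paragraph{Bounded online degrees.}
Here we need an exponentially small failure probability, because the next step takes a union bound over exponentially many subgraphs.

\begin{lemma}\label{lem:bounded}
For all $K\ge1$ and $q,\eta\in(0,1/2]$ there are $c>0$ and an estimator with the following property. If $H$ has at most $m$ online vertices, each of degree at most $K$, then from a $q$-sample it estimates $\mu(H)$ within $\eta m$ with probability at least $1-2e^{-cm}$.
\end{lemma}
\begin{proof}
In this proof, ``bounded'' means bounded in terms of $K,q,\eta$. Let $D=\lceil4K/\eta\rceil$. For $A\subseteq V$, obtain $H\langle A\rangle$ from $H[A]$ by deleting every offline vertex with more than $D$ neighbors in $A$. This graph has maximum degree at most $D$. Take $r$ and $\psi$ from Lemma~\ref{lem:local} with accuracy $\eta/4$. For $v\in A$, let $f_v(A)$ be the value of $\psi$ on the radius-$r$ ball of $v$ in $H\langle A\rangle$. For $v\notin A$, let $f_v(A)=0$. Put $f=\sum_vf_v$. At most $Km/D$ vertices are deleted in forming $H\langle V\rangle$, so
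\[
|f(V)-\mu(H)|\le\eta m/2 .
\]

Each $f_v$ is $s$-simple for a bounded $s$. Indeed, query $v$ and explore its ball by breadth-first search. On meeting an offline vertex $u$, query its neighbors in $H$ until $D+1$ members of $A$ have been found or no neighbors remain. This tells us whether $u$ is deleted and, if it is not, gives its neighbors in $H\langle A\rangle$. The search meets a bounded number of offline vertices, and each accounts for at most $D+1$ positive answers.

Apply Lemma~\ref{lem:extra} with accuracy $\eta/4$, and output $Z=\sum_i\gamma_if(V_{t_i})$. This can be computed from the sample, since $f(A)$ depends only on the types in $A$. Summing the lemma over $v$ gives $|\E Z-f(V)|\le\eta m/4$.

Adding one vertex $w$ to $A$ changes only edges of $H\langle A\rangle$ that touch $N(w)$, hence at most $2KD$ edges. A term $f_v$ with $v\ne w$ changes only if $v$ is within distance $r$ of a changed edge in one of the two graphs. So $f$ changes by a bounded amount. Thus $Z$ has bounded differences as a function of at most $m$ independent variables, one per online vertex, recording whether it is sampled and its label. McDiarmid's inequality gives $\Pr[|Z-\E Z|>\eta m/4]\le2e^{-cm}$.
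\end{proof}

\paragraph{Arbitrary degrees.}
We guess part of a minimum vertex cover and apply Lemma~\ref{lem:bounded} to what remains. Each guess gives an upper bound on $\mu(H)$, so we can take the smallest. Guesses are generated from small sets of vertices, as in the container method of Kleitman and Winston \cite{KW82}. The difficulty is that fewer guesses leave larger degrees, which in turn weaken the tail bound needed for the union bound. We resolve this by a pigeonhole argument over degree scales, in the spirit of strong regularity \cite{AFKS}.

\begin{lemma}\label{lem:dense}
For all $q,\eta\in(0,1/2]$ there are $C'$ and an estimator that, given an integer $m\ge1$ and a $q$-sample of $H$, returns a number in $[0,m]$. If $H$ has at most $m$ vertices on each side, its expected absolute error in estimating $\mu(H)$ is at most $\eta m+C'$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split} and rescaling $q$ and $\eta$, it suffices to obtain error $4\eta m+C'$ from two independent $q$-samples $R$ and $R'$. We use the standard fact that a set of size at most $m$ has at most $(e\lambda)^{m/\lambda}$ subsets of size at most $m/\lambda$, for $\lambda\ge1$.

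\emph{Upper bounds.} For an integer $K\ge1$ and $S\subseteq U$, define
\[
W_K(S)=\{v\in V:|N(v)\setminus S|>K\},\qquad
\Phi_K(S)=|S|+|W_K(S)|+\mu\big(H-S-W_K(S)\big).
\]
Fix a minimizer $S^*$ of $\kappa_V$ and let $I=\{v:N(v)\subseteq S^*\}$. Then $S^*\cup(V\setminus I)$ is a minimum vertex cover. Its vertices outside $S\cup W_K(S)$ cover $H-S-W_K(S)$. Hence
\begin{equation}\label{eq:phi}
\mu(H)\le\Phi_K(S)\le\mu(H)+|S\setminus S^*|+|W_K(S)\cap I| .
\end{equation}
Membership in $W_K(S)$ is determined by a vertex's type. So for fixed $(K,S)$ we can use $R'$ to estimate the second term of $\Phi_K(S)$ by $|W_K(S)\cap R'|/q$, and the third by Lemma~\ref{lem:bounded}. Together with Hoeffding's inequality, this estimates $\Phi_K(S)$ within $2\eta m$, except with probability $4e^{-c_Km}$. Here $c_K>0$ depends only on $K,q,\eta$.

\emph{The estimator.} Choose an integer $\lambda\ge1/\eta$ with $2\ln(e\lambda)/\lambda\le q\eta/16$, and let $J=\lceil2\lambda/(q\eta)\rceil$. Choose integers $\lambda=K_1<K_2<\dots<K_{J+1}$ with
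\begin{equation}\label{eq:scales}
\ln(eK_{j+1})/K_{j+1}\le c_{K_j}/2 .
\end{equation}
For each $j\le J$ and each $F\subseteq R$ with $|F|\le m/K_{j+1}$, choose a set $X\subseteq U$ minimizing
\begin{equation}\label{eq:clean}
\lambda|X|+|W_{K_j}(N(F)\cup X)\cap R| ,
\end{equation}
and call $(K_j,N(F)\cup X)$ a \emph{candidate}. Comparison with $X=\emptyset$ shows that $|X|\le m/\lambda$. Estimate $\Phi$ for every candidate using $R'$, and output the smallest estimate, truncated to $[0,m]$.

\emph{Two likely events.} The candidates depend only on $R$. By \eqref{eq:scales}, at most $e^{c_{K_j}m/2}$ of them have index $j$. So the event $\mathcal E_1$ that all estimates are within $2\eta m$ fails with probability at most $4\sum_je^{-c_{K_j}m/2}$.

Next consider all sets $Y=W_{K_j}(N(F)\cup X)\cap I$ with $j\le J$, $F\subseteq V$, $X\subseteq U$ and $|F|,|X|\le m/\lambda$. This family does not depend on $R$, and it has at most $Je^{q\eta m/16}$ members. Let $\mathcal E_2$ be the event that every member with $|Y|>\eta m$ has $|Y\cap R|>q\eta m/2$. By the Chernoff bound, each member violates this with probability at most $e^{-q\eta m/8}$. So $\mathcal E_2$ fails with probability at most $Je^{-q\eta m/16}$.

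\emph{A good candidate exists under $\mathcal E_2$.} Let $F_{J+2}=\emptyset$. For $j=J+1,\dots,1$, build $F_j$ by starting from $F_{j+1}$ and repeatedly adding a vertex of $R\cap I$ that has more than $K_j$ neighbors outside the current neighborhood, until none is left. Put $S_j=N(F_j)$. Every vertex of $F_j$ contributed more than $K_j$ new neighbors. Therefore
\[
|F_j|\le m/K_j,\qquad S_{J+1}\subseteq\dots\subseteq S_1\subseteq S^*,\qquad W_{K_j}(S_j)\cap R\cap I=\emptyset .
\]
Some $j\le J$ has $|S_j\setminus S_{j+1}|\le m/J$. Take the candidate generated by this $j$ and $F=F_{j+1}$, and write it as $(K_j,S)$ with $S=S_{j+1}\cup X$.

Adding $S_j\setminus S_{j+1}$ to $X$ raises the first term of \eqref{eq:clean} by at most $\lambda m/J$. It removes every vertex of $I$ from the set counted by the second term, and adds nothing to that set. Since $X$ is a minimizer,
\[
|W_{K_j}(S)\cap I\cap R|\le\lambda m/J\le q\eta m/2 .
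\]
Under $\mathcal E_2$ this gives $|W_{K_j}(S)\cap I|\le\eta m$. Also $|S\setminus S^*|\le|X|\le\eta m$. By \eqref{eq:phi}, $\Phi_{K_j}(S)\le\mu(H)+2\eta m$.

Under both events, the output therefore lies in $[\mu(H)-2\eta m,\ \mu(H)+4\eta m]$. Otherwise the error is at most $m$. This happens with probability exponentially small in $m$, so it contributes at most a constant $C'$ to the expectation.
\end{proof}

\paragraph{From additive to relative error.}
It remains to shrink both sides of the graph to $O(\mu(H))$ vertices. On the online side we use the argument of Karger's matroid sampling lemma \cite{Karger}. On the offline side we use random contraction, as in \cite{AKLY}.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $\mu=\mu(H)$ and $q=p/3$. Lemma~\ref{lem:split} gives independent $q$-samples $R_0,R_1,R_2$. The function $\kappa_{R_0}$ is submodular, so the union $S_0$ of its minimizers is a minimizer. Let
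\[
V'=\{v\in V:N(v)\not\subseteq S_0\},\qquad n'=|V'|,\qquad H'=H[V']-S_0 .
\]

First we show that $\mu=|S_0|+\mu(H')$. Let $S^*$ minimize $\kappa_V$. By submodularity,
\[
\kappa_{R_0}(S^*\cup S_0)\le\kappa_{R_0}(S^*)+\kappa_{R_0}(S_0)-\kappa_{R_0}(S^*\cap S_0)\le\kappa_{R_0}(S^*).
\]
The difference $\kappa_V(S)-\kappa_{R_0}(S)$ is nonincreasing in $S$, so $S^*\cup S_0$ also minimizes $\kappa_V$. Thus $S_0$ lies in a minimum vertex cover, and $\mu=|S_0|+\mu(H-S_0)=|S_0|+\mu(H')$.

Next we show that $\E n'\le\mu/q$. We have $|V'\cap R_0|\le\kappa_{R_0}(S_0)\le\mu$. If $v\in V'\setminus R_0$, no minimizer of $\kappa_{R_0}$ contains $N(v)$, so adding $v$ increases $\mu(H[R_0])$ by \eqref{eq:konig}. By independence of the sampling,
\[
\E|V'\setminus R_0|\le\frac{1-q}{q}\,\E\big|\{v\in R_0:\mu(H[R_0])>\mu(H[R_0\setminus\{v\}])\}\big|\le\frac{1-q}{q}\,\mu .
\]
The last step holds because the vertices counted belong to every maximum matching of $H[R_0]$.

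The estimator sets $m=\lceil2|R_1\cap V'|/(q\eps)\rceil+1$. It maps the offline vertices of $H'$ independently and uniformly to $[m]$, and merges those with the same image. Call the resulting graph $H''$. From $R_2$ it obtains a $q$-sample of $H''$, to which it applies Lemma~\ref{lem:dense} with $\eta=q\eps^2/2$. It returns the result plus $|S_0|$.

Condition on $R_0$. The event $|R_1\cap V'|<qn'/2$ has probability at most $e^{-qn'/8}$. On this event the error is at most $\max\{m,n'\}\le n'/\eps+2$, so it contributes at most a constant to the expectation.

Otherwise $m\ge n'/\eps$, and Lemma~\ref{lem:dense} applies. Merging cannot increase the matching size. It decreases it by at most the number of colliding pairs among the offline endpoints of a fixed maximum matching of $H'$. This number has expectation at most $\mu(H')^2/m\le\eps\mu$. Finally, $\eta\,\E m\le\eta(2\E n'/\eps+2)\le\eps\mu+1$. The total expected error is at most $2\eps\mu$ plus a constant, and replacing $\eps$ by $\eps/2$ completes the proof.
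\end{proof}

\subsection{Completing the analysis of \EAM}\label{sec:finish}

We allow $\tilde n$ to estimate an upper bound on $n^*$, since Section~\ref{sec:poly} needs this. As in \cite{BEM}, we charge the prefix only for the optimal edges that it destroys.

\begin{lemma}\label{lem:decide}
Let $\bar n\ge n^*$ be a number determined by the graph and the advice. Suppose Algorithm~\ref{alg} is run with a constant $C\ge1$ and with estimates such that $\E|\tilde n-\bar n|$ and $\E|\tilde a-\val|$ are both at most $\xi\bar n+C$. Then its ratio is at least $\beta-\eps$. If $n^*\ge8C/\xi^2$, its ratio is also at least $\val/\bar n-\eps$. If in addition $\val=\bar n$, it finds a maximum matching with probability at least $1-\eps$.
\end{lemma}
\begin{proof}
Fix a maximum matching of $G$, and let $Y\sim\mathrm{Bin}(n^*,\xi)$ count its online endpoints in $R$. Let
\[
\Delta=(|\tilde n-\bar n|+|\tilde a-\val|)/\bar n .
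\]
If $n^*\ge C/\xi$, then $\E\Delta\le4\xi$. Let $\rho$ be the expected final matching size divided by $n^*$, conditioned on everything up to the test.

\textbf{Case 1: the algorithm switches.} Suppose it has made $j$ matches. At least $n^*-Y-j$ edges of the fixed matching remain available, and the remaining arrivals are in uniformly random order. Hence
\[
\rho\ge\frac{j+\beta(n^*-Y-j)}{n^*}\ge\beta-\frac{Y}{n^*}.
\]

\textbf{Case 2: the algorithm continues.} Then $\tilde a\ge\beta\tilde n$, so $\rho=\val/n^*\ge\val/\bar n\ge\beta-\Delta$.

If $n^*<C/\xi$, only Case 1 occurs and $\E\rho\ge\beta-\xi$. Otherwise $\E\rho\ge\beta-5\xi$. This proves the first claim.

Now let $n^*\ge8C/\xi^2$, and let $\mathcal B$ be the event $\mu(G[R])<C/\xi$. Since $\mu(G[R])\ge Y$, Chebyshev's inequality gives $\Pr[\mathcal B]\le4/(\xi n^*)\le\xi$. If the algorithm switches outside $\mathcal B$, then $\tilde a<\beta\tilde n$, so $\beta>\val/\bar n-\Delta$. As $\val/\bar n\le1$, in all cases
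\[
\rho\ge\val/\bar n-\Delta-Y/n^*-\mathbf 1_{\mathcal B}.
\]
Thus $\E\rho\ge\val/\bar n-6\xi$.

Finally, if $\val=\bar n$, then \Mimic{} is optimal, and a switch requires $\mathcal B$ or $\Delta>1-\beta$. By Markov's inequality this has probability at most $\xi+4\xi/(1-\beta)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $\tilde n$ and $\tilde a$ by applying Theorem~\ref{thm:est} to $G$ and to $G_\pi$. By Lemma~\ref{lem:val}, the hypotheses of Lemma~\ref{lem:decide} hold with $\bar n=n^*$. Take $n_0=8C/\xi^2$.
\end{proof}

\section{Extensions}

The three results of this section are proved in Appendix~\ref{app:ext}. We treat $\beta$ as a constant.

\subsection{A polynomial-time algorithm}\label{sec:poly}

The graph $G_\pi$ is a disjoint union of complete bipartite graphs, so $\val$ can be estimated efficiently. In place of $n^*$, we can estimate an upper bound obtained from a vertex cover of the predicted graph.

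\begin{theorem}\label{thm:poly}
For histogram advice and $\eps\in(0,1/2]$, there is an algorithm that runs in time polynomial in $n$ and $1/\eps$, apart from \Baseline, and has ratio at least $\beta-\eps$ on every instance. If $n^*\ge n_0$, where $n_0=\exp(O(\eps^{-4}\log(1/\eps)))$, its ratio is at least
\[
\max\Big\{\beta,\ \frac{\hat n-d}{\min\{n,\hat n+d\}}\Big\}-\eps ,
\]
and for $d=0$ it finds a maximum matching with probability at least $1-\eps$.
\end{theorem}

For example, $\eps=(\log n)^{-1/5}$ gives $n_0=n^{o(1)}$. The bounds of \cite{CGLB,BEM} exceed $\beta$ only when $n^*\ge\hat n-d=\Omega(n)$, so Theorem~\ref{thm:poly} implies both of them up to the $o(1)$ terms.

\subsection{Advice of arbitrary form}

An \emph{advisor} is any online matching algorithm whose side information and random choices are independent of the arrival order. It could be a learned policy, or an adversary who knows $G$. An advisor may behave well at first and badly later, so one test is not enough. Instead we use Theorem~\ref{thm:est} repeatedly to track the best matching size that is still attainable.

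\begin{theorem}\label{thm:any}
For every $\eps\in(0,1)$ there are $n_0$ and an algorithm with the following property, given black-box access to any advisor. Let $A$ be the number of matches the advisor would make on the same arrival order. If $n^*\ge n_0$, the algorithm has ratio at least $\beta-\eps$, and
\[
\Pr\big[A\ge(1-\eps/11)n^*\text{ and the algorithm makes fewer than $A$ matches}\big]\le\eps .
\]
\end{theorem}

So on such instances, every form of order-independent advice that permits $1$-consistency also permits consistency $1-\eps$ together with robustness $\beta-\eps$.

\subsection{Weighted graphs}

Now let edges have positive weights. Write $\OPT$ for the maximum weight of a matching and $w_{\max}$ for the largest edge weight. A type includes the weights of its edges. A \emph{weighted plan} also gives each offline vertex $u$ a value $a_u\ge0$, and may send a type to a pool only if its edge to each $u$ in that pool has weight at least $a_u$. \Mimic{} takes the free pool vertex of largest value.

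Give each edge $uv$ of $G_\pi$ the weight $a_u$, and let $\val=\OPT(G_\pi)$. On any set $A$ of arrivals, \Mimic{} collects at least $\OPT(G_\pi[A])$. A correct histogram of weighted types gives a plan with $\val=\OPT$.

\begin{theorem}\label{thm:weights}
Let \Baseline{} be $\beta$-competitive on edge-weighted instances, or on vertex-weighted instances. For every $\eps\in(0,1)$ there are $C$ and an algorithm whose expected weight on every such instance, with every weighted plan, is at least
\[
\max\{\beta\,\OPT,\ \val\}-\eps\,\OPT-Cw_{\max}.
\]
\end{theorem}

One may take $\beta=0.698$ for vertex weights \cite{PT} and $\beta=1/e$ for edge weights \cite{KRTV}.

\section{Discussion and future directions}

Under random order, a short prefix determines both the optimum and the value of a plan accurately enough to choose between the plan and an advice-free guarantee. We leave three questions open.

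\begin{enumerate}
\item \textbf{Efficient estimation.} Lemma~\ref{lem:dense} enumerates exponentially many sets, and its constant comes from iterating \eqref{eq:scales}. Does Theorem~\ref{thm:est} hold in polynomial time, with $C$ exponential in a polynomial of $1/\eps$ and $1/p$?
\item \textbf{Exact consistency.} Theorem~\ref{thm:hard} leaves room for an exactly $1$-consistent algorithm with robustness $0.698$. Is there one?
\item \textbf{Comparison on each instance.} We compete with the guarantee $\beta n^*$ of \Baseline. Can one also compete with the expected performance of \textsc{Ranking} on the given graph?
\end{enumerate}

\appendix

\section{Deferred proofs of the tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
We may assume that no path of the tree repeats a query. Let leaf $\ell$ have value $f_\ell$, and let its path have $a_\ell\le s$ positive and $b_\ell$ negative answers. The polynomial
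\[
h(z)=\sum_\ell f_\ell(1-z)^{a_\ell}z^{b_\ell}
\]
satisfies $h(1-t)=\E f(V_t)$ and $h(0)=f(V)$. Put $\rho=1-q/4$. On the circle $|z|=\rho$ we have $|1-z|\le2=(8/q)(1-\rho)$. Hence
\[
|h(z)|\le(8/q)^s\sum_\ell(1-\rho)^{a_\ell}\rho^{b_\ell}=(8/q)^s ,
\]
since the summands are the probabilities of the leaves under $V_{1-\rho}$.

Let $t_i=\frac q2(1+\frac ik)$ and $x_i=1-t_i\in[1-q,1-q/2]$. Define
\[
B(z)=\prod_{i=1}^k\frac{\rho(z-x_i)}{\rho^2-x_iz},\qquad \gamma_i=-\frac{B(0)}{x_iB'(x_i)} .
\]
We have $|B(z)|=1$ on the circle. Since $x_i\le\rho^2$, we also have $|B(0)|=\prod_i(x_i/\rho)\le e^{-qk/4}$. By the residue theorem,
\[
\Big|h(0)-\sum_i\gamma_ih(x_i)\Big|=\frac1{2\pi}\Big|\oint_{|z|=\rho}\frac{B(0)h(z)}{zB(z)}\,dz\Big|\le(8/q)^se^{-qk/4}\le\eta .
\]
To bound the coefficients, use $\rho\ge1/2$ and $0<\rho^2-x_ix_j\le2q$. These give
\[
|B'(x_i)|\ge(4q)^{-k}\Big(\frac q{2k}\Big)^{k-1}(i-1)!\,(k-i)!\ge\frac4q(16e)^{-k},
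\]
because $(i-1)!\,(k-i)!\ge(k-1)!/2^{k-1}$ and $(k-1)!/k^{k-1}\ge e^{-k}$. As $x_i\ge1/2$ and $16e<44$, we get $|\gamma_i|\le44^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Call a path \emph{short} if it has at most $2/\eta$ online vertices. Start from the empty matching. In each round, mark every short path independently with probability $1/2$. Then augment along each marked augmenting path that meets no other marked path. A short path meets boundedly many others, so each short augmenting path is used with probability at least some $\sigma=\sigma(D,\eta)>0$.

If the current matching has size $\mu(H)-x$, there are $x$ vertex-disjoint augmenting paths, and at least $x-\eta m/2$ of them are short. So the deficit $x'$ after the round satisfies $\E[x']-\eta m/2\le(1-\sigma)(x-\eta m/2)$. After $T$ rounds with $(1-\sigma)^T\le\eta/2$, the expected deficit is at most $\eta m$. Each round looks only a bounded distance away. Hence the probability that $v$ ends up matched depends only on its ball of some radius $r=r(D,\eta)$. Let $\psi$ be this probability.
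\end{proof}

\section{Proofs of the extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:poly}}

We supply efficient estimates for Lemma~\ref{lem:decide}. For integers $b,c\ge0$ and $X\sim\mathrm{Bin}(c,\xi)$,
\begin{equation}\label{eq:plug}
\E\big(\min\{X/\xi,b\}-\min\{c,b\}\big)^2\le\min\{c,b\}/\xi .
\end{equation}
Indeed, if $X'$ counts the successes among the first $\min\{c,b\}$ trials, the absolute error is at most $|X'/\xi-\min\{c,b\}|$.

\paragraph{The upper bound.}
Let $\hat S$ attain the minimum in \eqref{eq:konig} for the predicted graph, and set $\bar n=\min\{n,\kappa_V(\hat S)\}$ in the true graph. The two histograms differ by changing the types of $d$ vertices, so
\[
n^*\le\bar n\le\min\{n,\hat n+d\}.
\]
Let $\tilde n=\min\{n,\ |\hat S|+|\{v\in R:N(v)\not\subseteq\hat S\}|/\xi\}$. By \eqref{eq:plug} with $b=n-|\hat S|$, we have $\E|\tilde n-\bar n|\le\sqrt{\bar n/\xi}\le\xi\bar n+\xi^{-2}$.

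\paragraph{The value of the plan.}
Let $A_j$ be the set of online vertices sent to $P_j$. Write $c_j=|A_j|$, $b_j=|P_j|$ and $a_j=\min\{c_j,b_j\}$, so that $\val=\sum_ja_j$. Let $Q=\lceil4\xi^{-3}\rceil$. We define estimates $Z_j$ with $|\E Z_j-a_j|\le\xi a_j/2$.

If $b_j\ge2Q$, let $X_j=|A_j\cap R|$ and $Z_j=\min\{X_j/\xi,b_j\}$. When $a_j\ge Q$, \eqref{eq:plug} bounds the bias by $\sqrt{a_j/\xi}\le\xi a_j/2$. When $a_j<Q$, we have $a_j=c_j\le b_j-Q$, and the absolute bias is
\[
\E(X_j/\xi-b_j)_+\le\frac{\E(X_j/\xi-c_j)^2}{Q}\le\frac{c_j}{\xi Q}\le\frac{\xi a_j}2 .
\]

If $b_j<2Q$, the function $A\mapsto\min\{|A\cap A_j|,b_j\}/(2Q)$ is $2Q$-simple. Apply Lemma~\ref{lem:extra} with $q=\xi$, $s=2Q$ and $\eta=\xi/(4Q)$, so that $k=O(\xi^{-4}\log(1/\xi))$. Let $Z_j=\sum_i\gamma_i\min\{|V_{t_i}\cap A_j|,b_j\}$. If $a_j=0$ then $Z_j=0$. Otherwise the bias is at most $\xi/2\le\xi a_j/2$, and $|Z_j|\le\Gamma:=2Qk\,44^k$.

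The $Z_j$ are independent, because the sets $A_j$ are disjoint. In both cases $\mathrm{Var}(Z_j)\le\Gamma^2a_j$. So $\tilde a=\sum_jZ_j$ satisfies
\[
\E|\tilde a-\val|\le\xi\,\val/2+\Gamma\sqrt{\val}\le\xi\,\val+\Gamma^2/\xi .
\]
Lemma~\ref{lem:decide} now applies with $C=\Gamma^2/\xi$, which gives the stated $n_0$. The ratio follows from $\val\ge\hat n-d$, and $d=0$ implies $\val=\bar n$. Finally, by decreasing $\eps$ by at most a factor of two, we may assume that $1/\xi$ is an integer. The $\gamma_i$ are then explicit rationals of bit length polynomial in $1/\eps$, so all computations take polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Let $\xi=\eps/11$. We \emph{follow} the advisor by simulating it and taking its choice whenever that vertex is free. If it makes no choice or its choice is taken, we take any free neighbor. Our set of matched offline vertices always contains the advisor's, so following it to the end gives at least $A$ matches.

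Cut the arrivals into $T$ consecutive blocks with multinomial sizes, so that each vertex falls in an independent uniform block. Put $p_i=1/(T-i+1)$, and let $\ell$ be the last index with $p_\ell\le\xi$. Since the harmonic series diverges, we can choose the constant $T\ge2$ so that $\sum_{i\le\ell}p_i\ge2/\xi$.

The following variables refer to the run that follows the advisor to the end. Before block $i\le T+1$, let $j_i$ be the number of matches, and let $H_i$ be the graph on the free offline vertices and the online vertices still to come. Put $\mu_i=\mu(H_i)$ and $\Psi_i=j_i+\mu_i$. Both sequences are nonincreasing, with $\Psi_1=n^*$ and $\Psi_{T+1}\ge A$.

Given the earlier blocks, block $i$ is a $p_i$-sample of $H_i$. So after block $i$, Theorem~\ref{thm:est} with accuracy $\xi^2/(2T)$ gives an estimate $\tilde\Psi_i\ge0$ of $\Psi_i$. For $n_0$ large enough, $\Delta=\max_{i\le T}|\tilde\Psi_i-\Psi_i|$ satisfies $\E\Delta\le\xi^2n^*$. Our algorithm follows the advisor, and switches to \Baseline{} after the first block $i$ with $\tilde\Psi_i<(1-3\xi)\tilde\Psi_1$.

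\paragraph{Consistency.}
If $A\ge(1-\xi)n^*$ and $\Delta\le\xi n^*$, then for every $i$
\[
\tilde\Psi_i\ge(1-2\xi)n^*\ge(1-3\xi)(1+\xi)n^*\ge(1-3\xi)\tilde\Psi_1 .
\]
So the algorithm never switches. By Markov's inequality, $\Pr[\Delta>\xi n^*]\le\xi$.

\paragraph{The loss in one block.}
Before block $i$, fix a maximum matching of $H_i$, and let $Y_i$ count its online endpoints in block $i$. Then $\mu_{i+1}\ge\mu_i-Y_i-(j_{i+1}-j_i)$, so $\Psi_i-\Psi_{i+1}\le Y_i$.

The matches made in block $i$ form a maximal matching between that block and the free vertices, so $j_{i+1}-j_i\ge Y_i/2$. Hence $\sum_ip_i\,\E\mu_i=\sum_i\E Y_i\le2n^*$. By monotonicity and the choice of $T$, this gives $\E\mu_\ell\le\xi n^*$.

For $i>\ell$ we have $Y_i\le\mu_\ell$. For $i\le\ell$ we have $Y_i\le\xi n^*+|Y_i-p_i\mu_i|$, and the last term has expectation at most $\sqrt{n^*}$. So $Y=\max_iY_i$ satisfies $\E Y\le2\xi n^*+T\sqrt{n^*}\le3\xi n^*$ for $n_0$ large enough.

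\paragraph{Robustness.}
Let $\tau$ be the last block in which the algorithm follows the advisor. It is a stopping time with $\tau\ge2$, and no switch occurred after block $\tau-1$. Therefore
\[
\Psi_{\tau+1}\ge\Psi_{\tau-1}-2Y\ge(1-3\xi)n^*-2\Delta-2Y .
\]
Given the history through block $\tau$, the remaining order is uniform. The expected final size is then at least $j_{\tau+1}+\beta\mu_{\tau+1}\ge\beta\Psi_{\tau+1}$. Taking expectations gives ratio at least $\beta(1-11\xi)\ge\beta-\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}

We use the unfolding theorem of Kao, Lam, Sung and Ting \cite{KLST}. Let a bipartite graph have integer weights in $\{1,\dots,W\}$. Replace each vertex $x$ by copies $x^1,\dots,x^W$, and each edge $uv$ of weight $w$ by the unweighted edges $u^iv^{w+1-i}$ for $1\le i\le w$. The theorem states that the maximum matching size of the new graph equals the maximum matching weight of the old one.

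We also assume that the estimator of Theorem~\ref{thm:est} returns $0$ on a sample without edges. This adds at most $\mu(H)(1-p)^{\mu(H)}\le1/p$ to its expected error.

\paragraph{Separating the weights.}
This step follows Gupta and Peng \cite{GP}. Fix an integer $L\ge2$, and give an edge of weight $w>0$ the level $\lfloor\log_Lw\rfloor$. Delete the levels in one uniformly random residue class modulo $L$. The other levels form \emph{bands} of $L-1$ consecutive levels. Let $\Sigma$ be the sum over bands of the maximum matching weight within the band. Each edge is deleted with probability $1/L$, so $\E(\OPT-\Sigma)_+\le\OPT/L$.

For the other direction, merge the optimal matchings of the bands greedily, from heavy to light. A retained edge of weight $w$ blocks at most two edges in the $g$-th band below its own, each of weight at most $wL^{-g}$. It thus blocks total weight at most $4w/L$, and $\Sigma\le(1+4/L)\OPT\le3\,\OPT$.

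\paragraph{Estimating the optimum.}
The weights of a band lie in $[a,aL^{L-1})$, where $a$ is a power of $L$. Round them down to multiples of $a/L$, which loses at most a $1/L$ fraction. In units of $a/L$ they are now integers below $W=L^L$, so we can unfold. A sampled online vertex reveals the types of all its copies. By Lemma~\ref{lem:split}, a $p$-sample of $G$ therefore yields a $(p/W)$-sample of the unfolded graph.

Apply Theorem~\ref{thm:est} to this graph with accuracy $1/L$, and call its constant $C_0$. Multiply by $a/L$ and sum over the bands. Empty bands contribute zero, and the values $a$ of the nonempty bands sum to at most $2w_{\max}$. The resulting estimate of $\OPT$ has expected error at most
\[
\frac{5\,\OPT}L+\frac{2\,\E\Sigma}L+2C_0w_{\max}\le\frac{11\,\OPT}L+2C_0w_{\max}.
\]
The same procedure on $G_\pi$ estimates $\val$ within the same bound.

\paragraph{The algorithm.}
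Take $p=\eps/4$ and $L=\lceil44/\eps\rceil$. Leave the first $\mathrm{Bin}(n,p)$ arrivals unmatched, and use them to estimate $\val$ and $\OPT$. Run \Mimic{} on the remaining arrivals if the first estimate is at least $\beta$ times the second. Otherwise run \Baseline{} on them.

Let $\Delta$ be the sum of the two absolute errors. The selected quantity, $\val$ or $\beta\,\OPT$, is at least $\max\{\val,\beta\,\OPT\}-\Delta$. Fix optimal matchings of $G$ and $G_\pi$, and let $Y$ be the total weight of their edges at sampled vertices. Given the sample and the estimates, the algorithm earns in expectation at least the selected quantity minus $Y$. Since $\E Y\le\eps\,\OPT/2$ and $\E\Delta\le\eps\,\OPT/2+4C_0w_{\max}$, the theorem follows with $C=4C_0$. \qed

\end{document}
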